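# Global Maximum Likelihood Source Localization from Gaussian Range Measurements in Near-Linear Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global computation of the Maximum-Likelihood (ML) position of a source from $m$ nonnegative range measurements with i.i.d. Gaussian errors. For data scaled to unit size in $\mathbb R^n$, we give a deterministic algorithm that minimizes the ML cost to within an additive error $\varepsilon$ in $m\,(n\log(m/\varepsilon))^{O(n)}$ bit operations. In fixed dimension this is near-linear in $m$ and polynomial in the number of digits, for every anchor geometry and every noise level. Under the Exponential Time Hypothesis the exponent cannot be made sublinear in $n$.

In 2D and 3D the optimal cost can also be obtained from convex programs of near-linear total size. In 2D we construct one semidefinite relaxation, with $O(mk)$ blocks of order $O(k^2)$, whose gap is $O(m2^{-k})$ for all such data. For noncollinear anchors and Gaussian noise of deviation $\sigma\le1$, the probability that the ranges are admissible and the relaxation fails to return exactly the ML estimate is at most $\delta$, once $k$ is logarithmic in $m$, $1/\delta$, $1/\sigma$ and the inverse width of the anchor set. In 3D the same gap is attained by bisection over semidefinite feasibility problems with blocks of order $O(k^6)$. The results are theoretical and the constants have not been optimized.

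## I. Introduction

Under Gaussian range errors, the ML position of a source minimizes the sum of squared differences between modeled and measured distances to a set of anchors. This cost is nonconvex and nonsmooth, and it can have many local minima. Much of the localization literature therefore replaces it with an easier problem.

One approach squares the ranges. The resulting problem can be solved globally [3] and is the subject of recent work on tightened relaxations [4], but its solution is not the ML estimate. Two-step estimators match the accuracy of ML as the number of measurements grows [5]. Another approach keeps the likelihood and relaxes it to a semidefinite program (SDP). Cheung, Ma and So [2] did this directly. Oğuz-Ekim, Gomes, Xavier, Stošić and Oliveira [1] used complex phases in 2D (SLCP) and a nuclear norm in higher dimensions (SLNN). These relaxations are accurate in simulation but are not always tight: in the five-anchor experiments of [1], SLCP passes the rank test in 53% to 92% of the runs.

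General global methods are expensive. A uniform grid needs about $(m/\varepsilon)^{n/2}$ points for accuracy $\varepsilon$. Treating the square roots exactly by real algebraic methods introduces $m$ extra variables, and the standard bounds are then exponential in $m$. The moment hierarchy [6] converges exponentially fast for certain problems with nondegenerate minimizers [7], but with constants that depend on the instance.

This paper determines the cost of solving the ML problem itself. For nonnegative ranges and data scaled to unit size, we prove the following.

1. In 2D, one SDP of near-linear size has an exponentially small gap for all data (Theorem 1). For noncollinear anchors it fails to be exactly tight only with small probability, even when the measurements are biased (Corollary 1).
2. In 3D, lower bounds of the same accuracy are certified by semidefinite feasibility problems of near-linear total size (Theorem 2).
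3. In any dimension, an $\varepsilon$-optimal position can be computed in $m\,(n\log(m/\varepsilon))^{O(n)}$ bit operations (Theorem 3).
4. Under the Exponential Time Hypothesis (ETH), the exponent $O(n)$ cannot be replaced by $o(n)$. For fixed even $n$, the likelihood can have on the order of $m^{n/2}$ separate global maxima (Theorem 4).

To our knowledge, no earlier method for this cost has a worst-case guarantee that is both near-linear in $m$ and polylogarithmic in $1/\varepsilon$.

Several tools are borrowed. The spatial decomposition is that of the fast multipole method [8]. Local Taylor polynomials were combined with polynomial system solving in [9] to find modes of Gaussian kernel density estimates. Near-linear algorithms with polynomial dependence on $1/\varepsilon$ are known for the related problem of circle fitting [10].

Our convex results rest on a property of range costs. Away from the anchors, the bi-Laplacian of the cost is nonpositive in 2D and zero in 3D. This prevents a minimum from being flat in every direction. The splitting argument of Fefferman and Phong [11] then removes one variable, uniformly in the data. One variable remains in 2D, where nonnegativity is described by sums of squares. Two remain in 3D, where a theorem of Hilbert [12] applies.

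Section II formulates the problem and builds the decomposition. Section III treats 2D, and Section IV treats higher dimensions. Section V gives the lower bounds, and Section VI concludes.

Throughout, $C$ denotes an absolute constant whose value may change from line to line. Logarithms are to base 2, and SOS means sum of squares of real polynomials. The closed ball in $\mathbb C^n$ with center $c$ and radius $R$ is $\mathbb B(c,R)$. Polynomials such as $\|x-a\|^2$ are evaluated at complex points through their polynomial expressions.

## II. Problem Formulation

Let $a_1,\dots,a_m\in\mathbb R^n$ be the anchors and $r_1,\dots,r_m\ge0$ the measured ranges. Write $d_i(x)=\|x-a_i\|$ and $q_i=d_i^2$. The ML problem is

$$
f^*=\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^m\bigl(d_i(x)-r_i\bigr)^2. \tag{1}
$$

We choose the unit of length so that $\|a_i\|\le1$ and $r\in[0,1]^m$, and call such ranges *admissible*. Every minimizer $x^*$ then satisfies $\|x^*\|\le2$, since outside this ball a step toward the origin reduces every term of (1).

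### A. Piecewise Polynomial Approximation

Consider the dyadic subcubes of $\Omega=[-2,2]^n$. Cube $Q$ has center $c_Q$ and circumradius $\ell_Q$, and we set $\mathbb B_Q=\mathbb B(c_Q,15\ell_Q)$. Fix the absolute constant $\Lambda=\max(200,70/\theta)$, with $\theta$ from Lemma 3 below.

Anchor $i$ is *far* from $Q$ if $d_i(c_Q)\ge\Lambda\ell_Q$, and *near* otherwise. If $Q'$ is a child of $Q$, then $\mathbb B_{Q'}\subset\mathbb B_Q$, and every anchor far from $Q$ is far from $Q'$.

Fix a depth $k\ge1$. Starting from $\Omega$, subdivide every cube of depth less than $k$ that has a near anchor. This gives a tree. A leaf is *regular* if all anchors are far from it, and *singular* otherwise. Singular leaves have depth $k$, so their circumradius is $2\sqrt n\,2^{-k}$.

Let $\mathcal P_i$ be the set of leaves obtained by applying the same rule to anchor $i$ alone. Its members are nodes of the full tree, and each leaf $Q$ of the full tree lies in exactly one $Q_i\in\mathcal P_i$. An anchor is near at most $(\Lambda\sqrt n+1)^n$ cubes of each depth. Hence $|\mathcal P_i|=O(k)$ and the tree has $O(mk)$ nodes, with constants $(2n)^{O(n)}$.

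For each node choose a real point $z_Q$ with $\|z_Q-c_Q\|\le2\ell_Q$. Unless stated otherwise, $z_Q=c_Q$. For $Q\in\mathcal P_i$ define a univariate polynomial $P_{i,Q}$ as follows.

- If $i$ is far from $Q$, it is the Taylor polynomial of $\sqrt q$ of degree $2k+1$ at $q_i(z_Q)$.
- If $i$ is near $Q$, it is $(q+\ell_Q^2)/(2\ell_Q)$.

The derivatives of $\sqrt q$ of positive even order are negative, so in both cases

$$
P_{i,Q}(t^2)\ge t\qquad\text{for all real }t. \tag{2}
$$

To each leaf we attach the polynomial

$$
p_Q=\sum_{i=1}^m\bigl(q_i-2r_iP_{i,Q_i}(q_i)+r_i^2\bigr), \tag{3}
$$

whose degree is at most $D=4k+2$.

**Lemma 1.** *For admissible ranges, $p_Q\le f$ on $\mathbb R^n$. On $\mathbb B_Q$,*

$$
|p_Q-f|\le Cnm\,16^{-k}\ \text{ if $Q$ is regular},\qquad |p_Q-f(c_Q)|\le Cnm\,2^{-k}\ \text{ if $Q$ is singular},
$$

*where $f$ is extended holomorphically in the first case. In both cases $|p_Q-f|\le Cnm\,2^{-k}$ on $Q$.*

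*Proof.* The first claim follows from (2).

Suppose $i$ is far from $Q_i$, and put $q_0=q_i(z_{Q_i})$. Points of $\mathbb B_{Q_i}$ lie within $17\ell_{Q_i}$ of $z_{Q_i}$, and $\sqrt{q_0}\ge198\ell_{Q_i}$. Thus $|q_i-q_0|\le q_0/4$ on this ball. The binomial series extends $d_i$ to the ball and gives $|P_{i,Q_i}(q_i)-d_i|\le\sqrt{q_0}\,16^{-k}\le C\sqrt n\,16^{-k}$. This proves the regular case.

On the ball of a singular leaf, each $q_i$ varies by at most $Cn2^{-k}$, and each far $d_i$ varies by at most $C\ell_Q$. For a near anchor, both $|P_{i,Q}(q_i)|$ and $d_i(c_Q)$ are at most $C\ell_Q$. This proves the singular case. The last claim follows because $f$ is $C\sqrt n\,m$-Lipschitz on $\Omega$. ∎

### B. Isolation of the Minimizer by Noise

To pass from the optimal value to the optimal position we use the growth condition

$$
f(x)\ge f^*+\mu\|x-x^*\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{4}
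$$

Define the *width* of the anchor set as $w=\min_{\|e\|=1}\max_{i,j}e^T(a_i-a_j)$. It is positive unless the anchors lie in a hyperplane. The following result is proved in Appendix A.

**Lemma 2.** *Let $r\sim\mathcal N(\bar r,\sigma^2\mathbf I_m)$ with $\bar r\in[0,1]^m$ and $0<\sigma\le1$, and let $0<t<1$. The probability that $r$ is admissible and (4) fails for $\mu=tw^2/196$ is at most $6mt/\sigma^2$.*

The mean $\bar r$ need not be the vector of distances from any point, so arbitrary biases within this range are allowed.

## III. Source Localization in 2D

We relax the unknown position to a collection of moments, one set per cell. For a leaf $Q$, let $\mathcal M_Q$ be the cone of polynomials

$$
\sigma_1+\bigl(\ell_Q^2-\|x-c_Q\|^2\bigr)\sigma_2,\qquad \sigma_1,\sigma_2\ \text{SOS},\quad\deg\sigma_1\le D,\quad\deg\sigma_2\le D-2 .
$$

The variables are linear functionals on polynomials of degree at most $D$. Each node $Q$ has a functional $L_Q$ on polynomials in $x$. Each pair $(i,Q)$ with $Q\in\mathcal P_i$ has a functional $N_{i,Q}$ on polynomials in a scalar $t$, which stands for $d_i(x)$. The relaxation is

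$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^m\sum_{Q\in\mathcal P_i}N_{i,Q}\bigl((t-r_i)^2\bigr)\\[3mm]
\text{subject to}&L_\Omega(1)=1,\\
&L_Q=\sum_{Q'\text{ child of }Q}L_{Q'}\quad\text{at internal nodes},\\
&L_Q\ge0\ \text{on }\mathcal M_Q\quad\text{at leaves},\\
&\bigl[N_{i,Q}(t^{j+l})\bigr]_{j,l=0}^{D/2}\succeq0,\\
&N_{i,Q}(t^{2j})=L_Q(q_i^{\,j}),\quad j=0,\dots,D/2 .
\end{array} \tag{5}
$$

The constraint at a leaf says that a moment matrix and a localizing matrix are positive semidefinite. So (5) is an SDP with $O(mk)$ blocks of order $O(k^2)$. The measurements appear only in its objective.

Any $x\in\Omega$ gives a feasible point of cost $f(x)$. Choose a leaf containing $x$, use evaluation at $x$ and at $d_i(x)$ along its path to the root, and set the other functionals to zero.

### A. Tightness of the Relaxation

Let $\mathbf X$ be the $3\times3$ matrix obtained by applying $L_\Omega$ to the entries of $[1;x][1;x]^T$. We call (5) *tight* if its value is $f^*$ and every optimal solution has $\mathbf X=[1;x^*][1;x^*]^T$. The ML estimate is then read from the first column of $\mathbf X$.

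**Theorem 1.** *Let $n=2$ and let the ranges be admissible.*

*(a) The optimal value of (5) lies in $[f^*-Cm2^{-k},\,f^*]$.*

*(b) Suppose (4) holds with $0<\mu\le1$ and $\rho=\min_id_i(x^*)>0$. If $2^k\ge Cm/(\mu\rho^2)$, then (5) is tight.*

The proof uses two lemmas, both proved in Appendix B. The first is the structural property of range costs described in the introduction.

**Lemma 3.** *There are absolute constants $\theta,C>0$ with the following property. Let $n\in\{2,3\}$ and $g=q-2\sum_ir_id_i$, where $q$ is a quadratic polynomial and $r_i\ge0$. Let $0<R\le\min_id_i(c)$, and suppose $g\ge0$ on the real ball of radius $R$ about $c$. Then there are orthonormal coordinates $x-c=(u,v)\in\mathbb R\times\mathbb R^{n-1}$ in which*

$$
g=s(u,v)^2+h(v)\qquad\text{on }\mathbb B(c,\theta R). \tag{6}
$$

*Here $s$ and $h$ are holomorphic and real at real points, $h\ge0$ at real points, and $|s|^2,|h|\le CS$, where*

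$$
S=g(c)+R^2\max\{0,\lambda_{\max}(\nabla^2g(c))\}.
$$

**Lemma 4.** *Let $n\le3$, and let $p$ be a real polynomial of degree at most $D$ with $|p|\le\eta$ on $\mathbb B_Q$.*

*(a) $8\eta+p\in\mathcal M_Q$.*

*(b) If $p$ and $\nabla p$ vanish at a real point $z$ with $\|z-c_Q\|\le2\ell_Q$, then $\eta\ell_Q^{-2}\|x-z\|^2+p\in\mathcal M_Q$.*

We also use two classical facts. By the S-lemma, $\mathcal M_Q$ contains every quadratic that is nonnegative on the circumscribed ball of $Q$. By the Markov–Lukács theorem, it contains every polynomial of degree at most $D$ in one orthonormal coordinate of $x-c_Q$ that is nonnegative on $[-\ell_Q,\ell_Q]$.

*Proof of Theorem 1.* Fix a minimizer $x^*$ and a number $\mu\in[0,1]$ satisfying (4). The value $\mu=0$ always qualifies. Put

$$
E=\|x-x^*\|^2,\qquad g=f-f^*-\mu E\ge0 .
$$

For the analysis, choose $z_Q=x^*$ if $\|x^*-c_Q\|\le2\ell_Q$, and $z_Q=c_Q$ otherwise. If the first case holds for a cube, it holds for all its ancestors.

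Take any feasible point of (5), with cost $J$. By (2), the univariate polynomial $P_{i,Q}(t^2)-t$ is SOS. Hence $N_{i,Q}(t)\le L_Q(P_{i,Q}(q_i))$. Since $r_i\ge0$,

$$
J\ge\sum_{\text{leaves }Q}L_Q(p_Q). \tag{7}
$$

*Regular leaves.* Write $\ell=\ell_Q$ and apply Lemma 3 with $c=c_Q$ and $R=\Lambda\ell$. We have $R\le d_1(c_Q)\le C$ and $\nabla^2g\preceq2m\mathbf I$, so $S\le Cm$. Since $\theta\Lambda\ge70$, the splitting (6) holds on $\mathbb B(z_Q,68\ell)$.

Let $s_1$ and $h_1$ be the Taylor polynomials of $s$ and $h$ of degree $2k+1$ at $z_Q$, and let $v_0$ be the $v$-coordinate of $z_Q$. Cauchy's estimates give, on $\mathbb B_Q\subset\mathbb B(z_Q,17\ell)$,

$$
|s^2-s_1^2|\le\eta,\qquad|h-h_1|\le\eta\,\ell^{-2}|v-v_0|^2,\qquad\eta=Cm16^{-k}.
$$

Because $h\ge0$, it follows that $h_1+\eta\ell^{-2}(v-v_0)^2\in\mathcal M_Q$. For either choice of $z_Q$, we have $(v-v_0)^2\le E$ on the circumscribed disc. Therefore $h_1+\eta\ell^{-2}E\in\mathcal M_Q$.

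Now consider the polynomial

$$
e=p_Q-f^*-\mu E-s_1^2-h_1=(p_Q-f)+(s^2-s_1^2)+(h-h_1).
$$

By Lemma 1, $|e|\le C\eta$ on $\mathbb B_Q$. There are two cases.

- If $\|x^*-c_Q\|\le2\ell$, every Taylor expansion involved is taken at $x^*$. Then $e$ and $\nabla e$ vanish there, and Lemma 4(b) applies.
- Otherwise $E-\ell^2\in\mathcal M_Q$, and we use Lemma 4(a).

In both cases $e+C\eta\ell^{-2}E\in\mathcal M_Q$. Since $\ell\ge2^{-k}$ and $L_Q(s_1^2)\ge0$,

$$
L_Q(p_Q)\ge f^*L_Q(1)+(\mu-Cm4^{-k})L_Q(E). \tag{8}
$$

*Singular leaves.* By Lemma 1, the polynomial $p_Q-f^*-\mu E$ differs from the constant $g(c_Q)\ge0$ by at most $Cm2^{-k}$ on $\mathbb B_Q$. Lemma 4(a) gives

$$
L_Q(p_Q)\ge(f^*-Cm2^{-k})L_Q(1)+\mu L_Q(E). \tag{9}
$$

*Summation.* Let $V=L_\Omega(E)$, and let $W$ be the sum of $L_Q(1)$ over the singular leaves. Then $0\le V\le C$ and $0\le W\le1$. Combining (7)–(9),

$$
J-f^*\ge\mu V-Cm2^{-k}(V+W). \tag{10}
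$$

Taking $\mu=0$ proves (a).

Under the hypothesis of (b), singular leaves satisfy $(\Lambda+1)\ell_Q\le\rho/2$. Thus $E\ge\rho^2/4$ on their discs, which gives $W\le4V/\rho^2$. Since $\rho\le3$, inequality (10) yields $J-f^*\ge\mu V/2$. The optimal value is therefore $f^*$, and every optimal solution has $V=0$. Together with $\mathbf X\succeq0$ and $L_\Omega(1)=1$, this forces $\mathbf X=[1;x^*][1;x^*]^T$. ∎

### B. Probability of a Rank-1 Solution

**Corollary 1.** *Let $n=2$, $w>0$ and $0<\delta<1$, and let $r$ be distributed as in Lemma 2. If*

$$
k\ge\log\frac{Cm^6}{\delta^3\sigma^4w^2},
$$

*then the probability that $r$ is admissible and (5) is not tight is at most $\delta$.*

*Proof.* Apply Lemma 2 with $t=\delta\sigma^2/(12m)$, which excludes an event of probability at most $\delta/2$. The probability that some $r_i$ falls in $[0,\delta\sigma/(2m)]$ is also at most $\delta/2$. Consider an admissible $r$ outside both events.

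No anchor minimizes $f$, because

$$
f(a_i+y)+f(a_i-y)-2f(a_i)\le2m\|y\|^2-4r_i\|y\|<0
$$

for small $y\ne0$. Hence $0\le\Delta f(x^*)=4m-2\sum_ir_i/d_i(x^*)$, and so $\rho\ge\delta\sigma/(4m^2)$. Theorem 1(b) now applies. ∎

## IV. Source Localization in Higher Dimensions

### A. Semidefinite Certificates in 3D

In 3D the function $h$ in (6) has two variables, and nonnegative bivariate polynomials need not be SOS. We therefore allow a multiplier. Call a number $\lambda$ *certified* if every leaf admits an identity

$$
\sigma_0\,(p_Q-\lambda)=\sigma_1+\bigl(\ell_Q^2-\|x-c_Q\|^2\bigr)\sigma_2, \tag{11}
$$

where $\sigma_0\neq0$, $\sigma_1$ and $\sigma_2$ are SOS of degree at most $D^2$.

Normalize the Gram matrix of $\sigma_0$ to have unit trace. For given $\lambda$, this leaves $O(mk)$ independent semidefinite feasibility problems with blocks of order $O(k^6)$. In contrast with (5), the measurements now enter the constraints.

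**Theorem 2.** *Let $n=3$ and let the ranges be admissible. Every certified $\lambda$ satisfies $\lambda\le f^*$, and every $\lambda\le f^*-Cm2^{-k}$ is certified. Thus $O(k)$ bisection steps determine $f^*$ to within $Cm2^{-k}$.*

We use Hilbert's theorem [12]; see [13] for a modern treatment and [14] for its use in SDPs. It states that for every nonzero nonnegative ternary form of degree $j\ge4$ there is a nonzero nonnegative form of degree $j-4$ such that their product is SOS.

Starting from $\psi_0$, apply this repeatedly to obtain $\psi_1,\dots,\psi_l$, where $\psi_l$ has degree at most two and is therefore SOS. Pairing consecutive factors shows that $\psi_1\cdots\psi_l$ and $\psi_0\psi_1\cdots\psi_l$ are both SOS. So every nonnegative bivariate polynomial $\psi$ of degree $j$ has a nonzero SOS multiplier $\sigma_0$, of degree at most $j^2$, such that $\sigma_0\psi$ is SOS.

*Proof of Theorem 2.* Identity (11) gives $p_Q\ge\lambda$ on $Q$ wherever $\sigma_0\ne0$, and hence on all of $Q$ by continuity. Since $f\ge p_Q$, we get $\lambda\le f^*$.

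Conversely, let $\lambda\le f^*-Cm2^{-k}$. On a singular leaf, Lemmas 1 and 4(a) give (11) with $\sigma_0=1$.

On a regular leaf, apply Lemma 3 to $g=f-f^*$ as before. Then $|s|^2,|h|\le M=Cm$ on the ball of radius $R_0=68\ell_Q$ about $c_Q$. Let $s_1$ and $h_1$ be the Taylor polynomials of degree $2k+1$ at $c_Q$, and put

$$
\psi(v)=h_1(v)+2M\bigl(2\|v\|/R_0\bigr)^{2k+2}.
$$

The homogeneous part of $h$ of degree $j$ is bounded by $M(\|v\|/R_0)^j$. For real $v$, the added term therefore dominates $|h-h_1|$ when $\|v\|\le R_0/2$, and it dominates $|h_1|$ when $\|v\|\ge R_0/2$. So $\psi\ge0$ on $\mathbb R^2$.

On $\mathbb B_Q$ the added term has modulus at most $M4^{-k}$. Hence $|p_Q-f^*-s_1^2-\psi|\le Cm4^{-k}$ there, and Lemma 4(a) gives $p_Q-\lambda-\psi\in\mathcal M_Q$. Multiplying by Hilbert's multiplier for $\psi$ yields (11), with degrees at most $(2k+2)^2+D\le D^2$. ∎

### B. Near-Linear Time in Any Fixed Dimension

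Theorems 1 and 2 bound the sizes of convex programs. For a bound on bit operations, valid in every dimension, we minimize the polynomials $p_Q$ directly.

We use the following result of Renegar [15]. Feasibility of $s$ polynomial inequalities of degree at most $D$ in $n$ real variables, with $b$-bit integer coefficients, can be decided in $(sD)^{O(n)}b^{O(1)}$ bit operations. Table I summarizes the algorithm.

**Table I. Summary of the global algorithm**

| Step | Operation |
|---|---|
| 1 | Set $k=\lceil\log(Cnm/\varepsilon)\rceil$ and build the tree. |
| 2 | For each $i$ and $Q\in\mathcal P_i$, store $q_i-2r_iP_{i,Q}(q_i)+r_i^2$ at node $Q$, with rounded coefficients. |
| 3 | Add the stored polynomials in one sweep from the root to the leaves, obtaining every $p_Q$. |
| 4 | For each leaf, find $\min_Qp_Q$ to within $2^{-k}$ by bisection on the value. |
| 5 | In the best leaf, bisect on the coordinates to find a cube of side at most $2^{-k}$ that contains a point attaining the upper bound from Step 4. Return its center $\hat x$. |

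**Theorem 3.** *For any $n$, any admissible data and $0<\varepsilon\le1/4$, the algorithm of Table I returns $\hat x$ with $f(\hat x)\le f^*+\varepsilon$. It reads $O(k)$ bits of each input number and uses $m\,(n\log(m/\varepsilon))^{O(n)}$ bit operations.*

*Proof.* Truncating the data to $O(k)$ bits changes $f$ on $\Omega$ by at most $m2^{-k}$. We build the tree for each anchor separately and merge the results. There are $mk(2n)^{O(n)}$ nodes and stored polynomials.

Each polynomial has at most $(D+1)^n$ coefficients. Rounding them to multiples of $2^{-Cnk}$ changes its values on $\Omega$ by at most $2^{-k}$. Each Taylor expansion is taken at a point $q_i(c_Q)\ge4^{-k}$, so the rounded coefficients have $(nk)^{O(1)}$ bits. Since $k\ge\log m$, the same holds for their sums. Steps 1–3 therefore cost $m(nk)^{O(n)}$.

Steps 4 and 5 make $O(nk)$ calls per leaf to the decision procedure. Each call involves $2n+1$ inequalities, so these steps also cost $m(nk)^{O(n)}$.

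Finally, Lemma 1 and the Lipschitz bound on $f$ give $f(\hat x)\le f^*+Cnm2^{-k}\le f^*+\varepsilon$. ∎

Under the noise model of Lemma 2 with $w>0$, the position is also accurate. Outside an event of probability $6mt/\sigma^2$, admissible data give $\|\hat x-x^*\|\le14w^{-1}\sqrt{\varepsilon/t}$. In fixed dimension, the ML position is therefore found to accuracy $\varepsilon'$, with failure probability $\delta$, in time $m$ times a polynomial in $\log\bigl(m/(\varepsilon'\delta\sigma w)\bigr)$.

## V. Multimodality and Dependence on the Dimension

The next result is proved in Appendix C.

**Theorem 4.** *(a) Let $n=2K$ and let $N\ge5$ be odd. There is an admissible instance with $m=KN+1$ anchors whose set of ML estimates has at least $N^K$ connected components.*

*(b) Assume ETH. No algorithm finds an $\varepsilon$-optimal position for all admissible rational instances, with $O(\log(m/\varepsilon))$ bits per number, in time $G(n)\,\bigl(m+\log(1/\varepsilon)\bigr)^{o(n)}$ for a computable function $G$.*

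Part (a) shows that, for even $n\ge4$, a method that lists all the modes cannot run in near-linear time. Part (b) shows that the exponent in Theorem 3 has the right order.

## VI. Conclusion

In fixed dimension, the Gaussian ML cost with nonnegative ranges can be globally minimized in time near-linear in the number of anchors and polynomial in the number of digits. In 2D one semidefinite relaxation of near-linear size has an exponentially small gap for all admissible data, and for noncollinear anchors it rarely fails to be tight. In 3D the same gap is certified using Hilbert multipliers.

We have not implemented these methods. The constants are large, and we make no claim that they compete with SLCP or SLNN for a handful of anchors. The Laplacian cost studied in [1] is not covered, because it is nonsmooth along whole spheres and Lemma 1 does not apply to it.

## Appendix A. Proof of Lemma 2

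Write $d(x)=(d_1(x),\dots,d_m(x))$. The set $\mathcal D=d(\mathbb R^n)$ is closed. Let $\pi(r)$ be a Borel choice of a point of $\mathcal D$ nearest to $r$, and put $T(r)=(1-t)r+t\pi(r)$.

For $y\in\mathcal D$, the expression $\|y-r'\|^2-\|\pi(r)-r'\|^2$ is affine in $r'$. It is nonnegative at $r'=r$ and equals $\|y-\pi(r)\|^2$ at $r'=\pi(r)$. Hence, for every data vector in the image of $T$,

$$
f(x)-f^*\ge t\,\|d(x)-d(x^*)\|^2. \tag{12}
$$

We next bound the probability of this image. Adding the optimality inequalities for $\pi(r)$ and $\pi(r')$ gives $\langle\pi(r)-\pi(r'),r-r'\rangle\ge0$. Thus $\|T(r)-T(r')\|\ge(1-t)\|r-r'\|$. So $T$ is injective and multiplies volumes by at least $(1-t)^m$.

By convexity, $\|T(r)-\bar r\|^2\le\|r-\bar r\|^2+t\|\pi(r)-\bar r\|^2$. The Gaussian probability of the image is therefore at least

$$
(1-t)^m\,\mathbb E\exp\Bigl(-\frac{t\|\pi(r)-\bar r\|^2}{2\sigma^2}\Bigr).
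$$

Since $d(0)\in[0,1]^m$, we have $\|\pi(r)-\bar r\|\le\sqrt m+2\|r-\bar r\|$, whose mean square is at most $2m+8m\sigma^2$. The probability is thus at least $1-tm(5+\sigma^{-2})\ge1-6mt/\sigma^2$.

It remains to deduce (4) from (12) for admissible data. We have

$$
[q_i(x)-q_i(x^*)]-[q_j(x)-q_j(x^*)]=-2(a_i-a_j)^T(x-x^*),
$$

so some anchor satisfies $|q_i(x)-q_i(x^*)|\ge w\|x-x^*\|$. If $\|x\|\le10$, divide by $d_i(x)+d_i(x^*)\le14$. If $\|x\|>10$, then $d_i(x)-d_i(x^*)\ge\|x\|-4\ge\|x-x^*\|/2$. Since $w\le2$, both cases give $\|d(x)-d(x^*)\|\ge w\|x-x^*\|/14$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Translate and scale so that $c=0$ and $R=1$, which makes $\|a_i\|\ge1$. For real $a\neq0$, the function $\|x-a\|$ extends holomorphically to $\mathbb B(0,\|a\|/4)$, where its modulus is at most $2\|a\|$. The main step is to prove

$$
|g|\le CS\qquad\text{on }\mathbb B(0,1/8). \tag{13}
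$$

*Case $n=2$.* Put $M=\sum_ir_i\|a_i\|^{-3}$. By Cauchy's estimates, the homogeneous parts of $g$ satisfy

$$
|g_j(z)|\le4M(4\|z\|)^j,\qquad j\ge4. \tag{14}
$$

In the plane $\Delta^2d_i=d_i^{-3}$, so $\Delta^2g(0)=-2M$. Averaging the Taylor series of $g\ge0$ over the circle of radius $t\le1/8$ gives

$$
0\le g(0)+\frac{t^2}{4}\Delta g(0)-\frac{t^4}{32}M+8M(4t)^6 .
$$

For $t=2^{-11}$ the last term is at most $t^4M/64$. Hence $M\le CS$.

Let $T$ be the cubic Taylor polynomial of $g$. On the real disc of radius $1/8$, inequality (14) and $g\ge0$ give $T\ge-CS$. Also $T(x)+T(-x)=2g(0)+x^T\nabla^2g(0)x\le CS$. So $|T|\le CS$ on this disc, and the coefficients of $T$ are $O(S)$. Together with (14), this proves (13).

*Case $n=3$.* Here $\Delta d_i=2/d_i$ is harmonic, so $\Delta^2g=0$ in the open unit ball. The mean of $g$ over the sphere of radius $t<1$ is then exactly $g(0)+t^2\Delta g(0)/6\le S$. Since $g\ge0$, its $L^1$ norm on the ball is at most $CS$.

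Let $\chi$ be a fixed smooth cutoff, equal to 1 for $\|y\|\le1/2$ and to 0 for $\|y\|\ge3/4$. The fundamental solution of $\Delta^2$ gives, for $\|x\|\le1/8$,

$$
g(x)=-\frac1{8\pi}\int\|x-y\|\,\Delta^2(\chi g)(y)\,dy .
$$

Every nonzero term of $\Delta^2(\chi g)$ contains a derivative of $\chi$. Integrating by parts writes $g(x)$ as the integral of $g(y)$ against a fixed kernel supported in $1/2\le\|y\|\le3/4$. This kernel is bounded and holomorphic for $x\in\mathbb B(0,1/8)$, which proves (13).

*Splitting.* If $S=0$, then $g=0$ on the ball and we take $s=h=0$. Otherwise normalize $S=1$. By (13), the derivatives of $g$ up to order three are bounded by absolute constants on $\mathbb B(0,1/16)$. Choose an absolute $\theta'$ such that, in any orthonormal coordinates, $|g_{uu}-g_{uu}(0)|\le1/4$ for $|u|,\|v\|\le\theta'$. Let $c_0\le1/2$ be a small absolute constant.

If $g(0)\ge c_0$, then $\operatorname{Re}g\ge c_0/2$ on a ball of absolute radius. Take $s=\sqrt g$ and $h=0$.

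If $g(0)<c_0$, choose the $u$-axis along the top eigenvector of the Hessian, so that $g_{uu}(0)\ge1/2$. Evaluating $g\ge0$ at $(\pm\sqrt{c_0},0)$ shows that $|g_u(0)|\le C\sqrt{c_0}$. For $c_0$ and $\theta$ small enough, we therefore have $|g_u(0,v)|\le\theta'/4$ whenever $\|v\|\le\theta$.

The map $u\mapsto u-g_u(u,v)/g_{uu}(0)$ is then a contraction of the disc $|u|\le\theta'$. Its fixed point $u_0(v)$ is holomorphic in $v$, is real for real $v$, and solves $g_u=0$. Taylor's formula gives

$$
g(u,v)=g(u_0,v)+(u-u_0)^2\int_0^1(1-t)\,g_{uu}\bigl(u_0+t(u-u_0),v\bigr)\,dt .
$$

The integral has real part at least $1/8$, so it has a bounded holomorphic square root. Let $s$ be this root times $u-u_0$, and let $h(v)=g(u_0(v),v)$. ∎

*Proof of Lemma 4.* Put $y=(x-z)/(3\ell_Q)$, taking $z=c_Q$ in part (a). By the S-lemma, $1-y_j^2$ and $1-\|y\|^2$ have degree-two representations in $\mathcal M_Q$. Multiplying by squares of monomials and telescoping gives $\|y\|^2-y^{2\alpha}\in\mathcal M_Q$ for $1\le|\alpha|\le D/2$.

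The polynomial $y^{2\alpha}+y^{2\beta}\pm2y^{\alpha+\beta}$ is a square. It follows that

$$
\|y\|^2\pm y^\gamma\in\mathcal M_Q\quad(2\le|\gamma|\le D),\qquad1\pm y^\gamma\in\mathcal M_Q\quad(|\gamma|\le D).
$$

The polydisc $|y_j|\le2$ lies in $\mathbb B_Q$. So the coefficient of $y^\gamma$ in $p$ has modulus at most $\eta2^{-|\gamma|}$, and these moduli sum to at most $8\eta$. Summing over the monomials proves (a). In (b) only degrees $|\gamma|\ge2$ occur, and $8\|y\|^2=\frac89\ell_Q^{-2}\|x-z\|^2$. ∎

## Appendix C. Proof of Theorem 4

*Reduction to the sphere.* Let $\tau=1/200$ and $\beta=2\tau/(1+\tau^2)<1/100$. Define

$$
\varphi(t)=1-\sqrt{1-\beta t}=\sum_{j\ge1}c_j\beta^jt^j .
$$

The coefficients $c_j$ are decreasing and satisfy $1/(4j^2)\le c_j\le1/2$, with $c_4=5/128$ and $c_5=7/256$.

Take unit vectors $b_i$ that sum to zero, and weights $\nu_i\ge0$ with total $\nu\ge1$. Put $H(x)=\sum_i\nu_i\varphi(b_i^Tx)$. Place anchors at the points $\tau b_i$ with ranges $\eta\nu_i$, where $0<\eta\le1/\nu$. Add one anchor at the origin with range $m$, the total number of anchors. Dividing all lengths by $m$ makes this instance admissible. Before that scaling,

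$$
f(x)=\text{const}+m(\|x\|-1)^2-2\eta\sum_i\nu_i\|x-\tau b_i\| .
$$

The last sum is $\nu$-Lipschitz and equals $\sqrt{1+\tau^2}\,(\nu-H)$ on the unit sphere. Hence, for an explicit constant $f_0$,

$$
0\le f_0+2\eta\sqrt{1+\tau^2}\min_{\|x\|=1}H-f^*\le\eta^2\nu^2. \tag{15}
$$

The same estimate shows that, as $\eta\to0$, the minimizers of $f$ approach the set of minimizers of $H$ on the sphere.

*A grid of minimizers.* Identify $\mathbb R^{2K}$ with $\mathbb C^K$, write $x=(z_1,\dots,z_K)$, and let $\omega=e^{2\pi\mathrm i/N}$. In each coordinate plane use the $N$ directions $-\omega^u$, each with weight $1/N$. This gives $H_0(x)=\sum_p\Phi(z_p)$. Since $N$ is odd,

$$
\Phi(\rho e^{\mathrm i\alpha})=\sum_{l\ge0}(-1)^lB_l(\rho)\cos(lN\alpha),\qquad B_l\ge0 .
$$

Expanding the powers of the cosine gives, for $\rho\le1$,

$$
B_1\ge2c_N(\beta\rho/2)^N,\qquad\sum_{l\ge2}l^2B_l\le\sum_{j\ge2N}j^2(\beta\rho)^j\le c_N(\beta\rho/2)^N .
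$$

Using $1-\cos lt\le l^2(1-\cos t)$, we obtain

$$
\Phi(\rho e^{\mathrm i\alpha})-\Phi(\rho)\ge c_N(\beta\rho/2)^N(1-\cos N\alpha).
$$

For $N\ge5$, the averages over $u$ of $\cos^j(2\pi u/N)$ for $j=1,3,4$ are $0$, $0$ and $3/8$. Therefore, on $[0,1]$,

$$
\frac{d^2}{ds^2}\Phi(\sqrt s)\ge\frac34c_4\beta^4-\frac{c_5}{4}\sum_{j\ge5}j^2\beta^j\ge\frac{\beta^4}{40}.
$$

On the sphere $\sum_p|z_p|^2=1$, these bounds give

$$
H_0(x)-K\Phi(K^{-1/2})\ge\sum_p\Bigl[\frac{\beta^4}{80}\Bigl(|z_p|^2-\frac1K\Bigr)^2+c_N\Bigl(\frac{\beta|z_p|}{2}\Bigr)^N\bigl(1-\cos(N\arg z_p)\bigr)\Bigr].
$$

Let $Z=\{K^{-1/2}(\omega^{u_1},\dots,\omega^{u_K})\}$. The right-hand side is at least $\gamma\operatorname{dist}(x,Z)^2$, with $\gamma=(KN)^{-CN}$. Indeed, the first term alone suffices when $|z_p|\le1/(2\sqrt K)$. Otherwise the two terms control the radial and the angular displacement, respectively.

*Part (a).* Take $H=H_0$ and $\eta$ small. All minimizers of $f$ lie in disjoint small neighborhoods of the $N^K$ points of $Z$. The rotations $z_p\mapsto\omega z_p$ preserve $f$ and act transitively on $Z$. Each neighborhood therefore contains a minimizer.

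*Part (b).* Under ETH, the existence of a $K$-clique in an $N$-vertex graph cannot be decided in time $G(K)N^{o(K)}$ [16]. Take a graph on the vertex set $\mathbb Z_N$, with $2\le K\le N$. Adding isolated vertices makes $N\ge5$ odd. Let $A(u,u')=0$ if $u$ and $u'$ are adjacent, and $A(u,u')=1$ otherwise, including on the diagonal.

For each pair of planes $p<p'$, add the $N^2$ directions with components $\omega^l/\sqrt2$ and $\omega^{l'}/\sqrt2$ in those planes. At a point of $Z$, their contribution is the convolution on $\mathbb Z_N^2$ of their weights with

$$
\kappa(u,u')=\varphi\Bigl(\frac{\cos(2\pi u/N)+\cos(2\pi u'/N)}{\sqrt{2K}}\Bigr),
$$

evaluated at $(u_p,u_{p'})$.

Each Fourier coefficient of $\kappa$ is a sum of nonnegative terms, one of which is at least $c_j(\beta/\sqrt{8K})^j$ for some $1\le j\le N$. We can therefore solve for weights of modulus at most $(KN)^{CN}$ whose convolution with $\kappa$ is $A$. Adding a common constant makes the weights nonnegative and shifts the convolution by a known constant.

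The resulting function $H_1$ is $\Gamma$-Lipschitz on the sphere, with $\Gamma=(KN)^{CN}$. On $Z$ it equals a known constant plus $\sum_{p<p'}A(u_p,u_{p'})$. This sum is a nonnegative integer, and it vanishes exactly on cliques.

Set $H=H_0+\xi H_1$ with $\xi=\gamma/\Gamma^2$. Since $\gamma t^2-\xi\Gamma t\ge-\xi/4$, the minimum of $H$ on the sphere is within $\xi/4$ of its minimum on $Z$. Now take $\eta=\xi/(4\nu^2)$ in (15). There is then an explicit threshold such that $f^*$ is at most the threshold if the graph has a $K$-clique, and exceeds it by at least $\eta\xi=(KN)^{-O(N)}$ otherwise.

The scaled data and the threshold can be computed to $O(N\log N)$ bits in polynomial time, and this precision preserves the gap. The instance has $n=2K$, $m=O(K^2N^2)$ and $\log(1/\varepsilon)=\Theta(N\log N)$. An algorithm as in (b) would thus decide $K$-clique in time $G'(K)N^{o(K)}$ for a computable $G'$, contradicting ETH. ∎

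## References

[1] P. Oğuz-Ekim, J. Gomes, J. Xavier, M. Stošić, and P. Oliveira, "Approximate maximum likelihood source localization from range measurements through convex relaxation," arXiv:1111.6755, 2011.

[2] K. W. Cheung, W.-K. Ma, and H. C. So, "Accurate approximation algorithm for TOA-based maximum likelihood mobile location using semidefinite programming," in *Proc. ICASSP*, 2004.

[3] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] F. Dümbgen, C. Holmes, B. Agro, and T. D. Barfoot, "Toward globally optimal state estimation using automatically tightened semidefinite relaxations," arXiv:2308.05783, 2023.

[5] G. Zeng, B. Mu, J. Chen, Z. Shi, and J. Wu, "Global and asymptotically efficient localization from range measurements," arXiv:2203.16951, 2022.

[6] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, 2001.

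[7] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, vol. 33, 2023.

[8] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[9] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai, "Finding an approximate mode of a kernel density estimate," in *Proc. ESA*, 2021.

[10] S. Har-Peled, "How to get close to the median shape," *Comput. Geom.*, vol. 36, 2007.

[11] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," *Proc. Natl. Acad. Sci. USA*, vol. 75, 1978.

[12] D. Hilbert, "Über ternäre definite Formen," *Acta Math.*, vol. 17, 1893.

[13] G. Blekherman, R. Sinn, G. G. Smith, and M. Velasco, "Nonnegativity certificates on real algebraic surfaces," arXiv:2409.08834, 2024.

[14] E. de Klerk and D. V. Pasechnik, "Products of positive forms, linear matrix inequalities, and Hilbert 17th problem for ternary forms," *European J. Oper. Res.*, vol. 157, 2004.

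[15] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, 1992.

[16] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. System Sci.*, vol. 72, 2006.
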